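# Classification of Lossless Cyclic Networks for the Semidefinite Programming Relaxation of Optimal Active Power Flow

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the semidefinite programming (SDP) relaxation of optimal power flow for lossless networks with a linear cost of active powers and no reactive power constraints. Mahboubi and Lavaei showed that this relaxation is exact on an odd cycle whenever the optimal Lagrange multiplier matrix fits the graph. We determine all graphs on which this implication holds. Their blocks belong to a recursively defined family, called ladders, and each block is bipartite apart from at most one path. The class includes even cycles, all weakly-cyclic networks and all $2\times n$ grids. On every other graph, the implication fails for an instance with fixed voltage magnitudes and at most one line limit. We also determine all graphs on which the relaxation is always exact when only the voltage magnitudes are constrained, that is, on which it describes the convex hull of the active injection region. This larger class allows one more graph operation and two exceptional blocks, $K_4$ and $K_{3,3}$. Both classes are also characterized by forbidden subdivisions with parity conditions.**

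## I. Introduction

The optimal power flow (OPF) problem selects bus voltages that minimize an operating cost under the physical laws and limits of a network. It is nonconvex because power is quadratic in voltage. The SDP relaxation [2], [3] solves OPF globally whenever it has a rank-1 solution, and it is then called exact. A basic question is which topologies guarantee this.

Radial networks are the best understood case [4]. The proofs in [5] and [6] show that the optimal multiplier matrix *fits* the graph, meaning that its nonzero off-diagonal entries are exactly those of the lines. On a tree, this forces exactness. Less is known for cyclic networks. Zhang and Tse [6] characterize the convex hull of the voltage-constrained injection region for lossless cycles and certain combinations of cycles and trees. Sojoudi and Lavaei [7] treat weakly-cyclic graphs with real or imaginary weights under sign conditions, and the authors in [8] treat weakly-cyclic networks with cycles of size 3. Mahboubi and Lavaei [1, Theorem 6] prove that fitting implies exactness on a lossless odd cycle with a linear cost of active powers and no reactive limits. Their determinant argument depends on the length being odd.

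Related classifications exist in matrix theory. Following Colin de Verdière [9], van der Holst [10] characterizes the graphs whose fitting positive semidefinite matrices have nullity at most 2. E.-Nagy, Laurent and Varvitsiotis [11] characterize the graphs on which every linear function of the edge entries of a real correlation matrix has a minimizer of rank at most 2. These results involve no parity. In a lossless network, however, the off-diagonal multipliers are imaginary, so even and odd paths act differently.

In this work, we ask on which graphs fitting implies exactness, and what role parity really plays. We keep the setting of [1, Theorem 6]: lossless lines, a linear cost of active powers and no reactive constraints. Theorem 1 gives the complete answer. Oddness is unnecessary for a single cycle, but parity is decisive once cycles share lines. Theorem 2 needs no hypothesis on the multipliers. It lists all graphs on which the relaxation is always exact under voltage constraints alone, completing the convex hull result of [6] for lossless networks.

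The underlying graph families come from [9]–[11], and for bipartite graphs the positive parts of our theorems follow the ideas of those papers. The change of variables that makes a bipartite network real is also standard (cf. [6], [7]). The new parts are the treatment of nonbipartite graphs, the parity obstructions, and the realization of every obstruction by actual prices and susceptances.

Section II gives the definitions and the OPF problem, and Section III describes its relaxation. The main results are proved in Section IV. Section V concludes the paper.

## II. Optimal Power Flow

### A. Notations and Definitions

The imaginary unit is $\mathbf i$. A bar denotes complex conjugation and $(\cdot)^*$ the conjugate transpose. Graphs are simple unless stated otherwise. A *block* is a maximal 2-connected subgraph or a bridge. Paths and cycles are even or odd according to their number of edges.

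**Definition 1.** A Hermitian matrix $\mathbf A$ *fits* a graph if, for $l\ne m$, the entry $A_{lm}$ is nonzero exactly when $(l,m)$ is an edge.

**Definition 2.** Consider the following operations on graphs with two distinguished vertices, called terminals.

- *Extension:* attach a new vertex to one terminal by an edge, and let it replace that terminal.
- *Parallel composition:* identify the terminal pairs of two disjoint graphs, provided the result is simple.
- *Crossing:* add two new vertices, join each to both terminals, and make them the new terminals.

A *ladder* is built from single edges by extensions and parallel compositions. A *crossed ladder* may use all three operations. A (crossed) ladder is *almost bipartite* if it is bipartite, or if it is the parallel composition of a bipartite (crossed) ladder and a path whose terminals are its ends.

In a connected bipartite graph, all paths between the terminals have the same parity. We call the graph even or odd accordingly.

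**Definition 3.** Take a cycle with $m\ge2$ edges (two parallel edges if $m=2$), double $k\geq 2$ of its edges, and subdivide edges to obtain a simple graph. The result is a *necklace*. Its *beads* are the $k$ cycles arising from the doubled edges. A *main cycle* goes around the necklace using one path of each bead. A necklace is *forbidden* in either of two cases:

- (N1) $k=2$ and both beads are odd.
- (N2) $k\in\{2,3\}$, all beads are even, and $k+L$ is odd, where $L$ is the length of a main cycle.

**Definition 4.** A subdivision of $K_4$ is *tame* if its branch vertices can be labeled so that the edges $13,14,23,24$ are not subdivided and $12$ becomes an even path. It is *wild* if it is neither tame nor $K_4$ itself.

In particular, a subdivision of $K_4$ in which two adjacent edges are subdivided is wild.

### B. Optimal Power Flow

Let $G=(\mathcal N,\mathcal L)$ be a connected network whose lines are lossless, with admittances $y_{lm}=-\mathbf i b_{lm}$ and $b_{lm}>0$. For a voltage vector $V$, the active flows and injections are

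$$P_{lm}=b_{lm}\,\mathrm{Im}(V_l\bar V_m),\qquad P_k=\sum_{l\in N(k)}P_{kl}, \tag{1}$$

where $N(k)$ is the set of neighbors of bus $k$. After absorbing the loads into the bounds, the problem is

$$\min_V\ \sum_{k\in\mathcal N}\alpha_kP_k \tag{2a}$$

subject to

$$V_k^{min}\le |V_k|\le V_k^{max}, \tag{2b}$$

$$P_k^{min}\le P_k\le P_k^{max}, \tag{2c}$$

$$|P_{lm}|\le P_{lm}^{max}. \tag{2d}$$

We assume $0<V_k^{min}\le V_k^{max}<\infty$. The bounds in (2c) and (2d) may be infinite. The prices $\alpha_k$ are real. Since $\sum_kP_k=0$, they can be made positive by a common shift.

## III. Convex Relaxation

The SDP relaxation replaces $VV^*$ by a Hermitian matrix $\mathbf W\succeq0$. Thus $|V_k|^2$ becomes $W_{kk}$, the flow $P_{lm}$ becomes $b_{lm}\mathrm{Im}\,W_{lm}$, and the cost becomes

$$\sum_{(l,m)\in\mathcal L}(\alpha_l-\alpha_m)\,b_{lm}\,\mathrm{Im}\,W_{lm}, \tag{3}$$

with each line counted once. The *gap* is the optimal value of (2) minus that of the relaxation.

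An *optimal multiplier matrix* is the multiplier $\mathbf A\succeq0$ of the constraint $\mathbf W\succeq 0$ in a dual solution that attains the SDP value. It enters the Lagrangian as $-\mathrm{trace}(\mathbf A\mathbf W)$. Its off-diagonal entries vanish outside $\mathcal L$, and on $\mathcal L$ they are

$$A_{lm}=\tfrac{\mathbf i}{2}\,b_{lm}(\pi_l-\pi_m+\xi_{lm}). \tag{4}$$

Here $\pi_k$ is $\alpha_k$ plus the net multiplier of (2c), and $\xi_{lm}=-\xi_{ml}$ is the net multiplier of (2d). Complementary slackness gives $\mathbf A\mathbf W=0$ for every optimal $\mathbf W$.

We call $G$ *fit-exact* if the relaxation is exact for every instance on $G$ that has an optimal multiplier matrix fitting $G$. We call $G$ *hull-exact* if it is exact for every instance on $G$ without (2c) and (2d). Comparing support functions shows that $G$ is hull-exact if and only if, for all susceptances and voltage bounds, the relaxed injection region is the convex hull of the true one.

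On a bipartite graph, let $\mathbf U$ be diagonal with entries $1$ on one side and $\mathbf i$ on the other, and set

$$\mathbf R=\mathrm{Re}(\mathbf U^*\mathbf W\mathbf U). \tag{5}$$

This real matrix is positive semidefinite and has the same diagonal as $\mathbf W$. On each edge, $R_{lm}=\pm\mathrm{Im}\,W_{lm}$, with a sign depending only on the edge. For $V=\mathbf Uz$, the map (5) sends $VV^*$ to $\mathrm{Re}(zz^*)$, the Gram matrix of the numbers $z_k$ viewed as plane vectors. Hence every real positive semidefinite matrix of rank at most 2 comes from a voltage vector.

## IV. Convex Relaxation for Cyclic Networks

We first describe the graphs that avoid the obstructions. We then recover voltages on these graphs, and finally show that each obstruction causes a gap.

**Lemma 1.** *Let $G$ be 2-connected, with no forbidden necklace and no wild subdivision of $K_4$ as a subgraph. Then $G$ is $K_4$, $K_{3,3}$ or an almost bipartite crossed ladder. If $G$ also contains no subdivision of $K_4$, it is an almost bipartite ladder.*

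*Proof:* We use Tutte's decomposition [12], [13]. It associates with $G$ a tree whose nodes carry *skeletons*. Each skeleton is a cycle, a bond (at least three parallel edges) or a simple 3-connected graph, and no two cycles or two bonds are adjacent. Each tree edge pairs a *virtual* edge of one skeleton with one of the other. Gluing along these pairs and deleting them gives $G$.

Every skeleton edge $xy$ therefore stands for a subgraph with terminals $x,y$, called its *expansion*. The expansion of a virtual edge has the following standard properties:

- It contains an $x$–$y$ path of length at least 2.
- If the skeleton is a cycle, it contains a cycle.
- It becomes 2-connected when an edge $xy$ is added. By Menger's theorem, each of its cycles is then joined to $x$ and $y$ by disjoint paths and can serve as a bead. The same holds for a union of expansions in a bond.

*Step 1: A cycle skeleton has at most two virtual edges.* Otherwise $G$ contains a necklace with three beads. If two beads are odd, this necklace contains (N1). If not, two beads are even, and any odd main cycle gives (N2) with $k=2$. If all main cycles are even, then all beads are even, which is (N2) with $k=3$.

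*Step 2: Unless $G=K_{3,3}$, every 3-connected skeleton is a $K_4$ with no two adjacent virtual edges.* Adjacent virtual edges in a $K_4$ give a wild subdivision. By the construction theorem of Barnette and Grünbaum [14], every other 3-connected graph contains a subdivision of the prism, of the wheel with four spokes, or of $K_{3,3}$. We examine these in turn.

- In a subdivided prism, deleting the path of one triangle edge leaves a $K_4$ with two adjacent edges subdivided.
- In the wheel with hub $h$ and rim $1234$, the same outcome follows by deleting $h2$ if $h1$ is subdivided, or $h3$ if $12$ is subdivided. If no edge is subdivided, deleting a rim edge leaves (N1).
- Let $K_{3,3}$ have sides $\{a_1,a_2,a_3\}$ and $\{c_1,c_2,c_3\}$. If $a_1c_1$ is subdivided, deleting $a_3c_3$ leaves a wild subdivision. If $K_{3,3}$ is a proper subgraph of $G$, it has an ear. An ear between opposite sides subdivides an edge. An ear from $a_1$ to $a_2$ gives a wild subdivision with branch vertices $a_1,a_2,a_3,c_1$, using the paths $a_1c_2a_3$ and $a_2c_3a_3$.

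From now on, assume $G\ne K_{3,3}$.

*Step 3: Every expansion is a crossed ladder.* We use induction on its size. A virtual edge expands to the neighboring skeleton, with the paired edge removed and the other edges expanded. A cycle gives a path with at most one virtual edge, which is a sequence of extensions. A bond gives a parallel composition. A $K_4$ gives a crossing applied to the expansion of the opposite edge.

If the tree has one node, $G$ is a cycle or $K_4$, and we are done. Otherwise $G$ is the parallel composition of two expansions, so we are done if $G$ is bipartite.

*Step 4: $G$ is not bipartite.* Each tree edge splits $G$ into two expansions. At least one is bipartite, since otherwise $G$ contains (N1). Direct the tree edge away from a bipartite side and consider a sink. All expansions of its skeleton are bipartite, so each is even or odd.

- Suppose the skeleton is a cycle. Two virtual edges would give two even beads with an odd main cycle, which is (N2). Hence $G$ is one expansion in parallel with a path.
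- Suppose it is a bond. Both parities occur. The union of the even expansions and the union of the odd ones cannot both contain a cycle, again by (N2). One of them is therefore a path, and the other is a bipartite crossed ladder.
- Suppose it is $K_4$, with virtual edges among $12$ and $34$. Their expansions are not both even, since $G$ is not bipartite. They are not both odd, since this gives a subdivision other than $K_4$ with four odd triangles, which is wild. Say $12$ is even and $34$ is odd. A cycle in the expansion of $34$ would form (N2) with the bead $1324$, so this expansion is a path. The rest of $G$ is a bipartite crossed ladder with terminals $3,4$.

If $G$ contains no subdivision of $K_4$, there is no 3-connected skeleton, and crossing is never used. ■

**Lemma 2.** *Let $B$ be an almost bipartite ladder. Suppose that $\mathbf A\succeq0$ fits $B$ and has imaginary off-diagonal entries, and that $\mathbf W\succeq0$ satisfies $\mathbf A\mathbf W=0$. Then there is a vector $V$ with $|V_k|^2=W_{kk}$ at every vertex and $\mathrm{Im}(V_l\bar V_m)=\mathrm{Im}\,W_{lm}$ on every edge.*

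*Proof:* We first show that the principal submatrix of $\mathbf A$ on the nonterminal vertices is positive definite. This is the usual forcing argument, by induction along the construction of $B$. For an edge there is nothing to prove, and for a parallel composition the submatrix is block diagonal.

For an extension from $s$ to a new terminal $s'$, let $x$ be supported on the nonterminal vertices, with $x^*\mathbf Ax=0$. Then $\mathbf Ax=0$. Row $s'$ of this equation reads $A_{s's}x_s=0$. Hence $x_s=0$, and the induction hypothesis gives $x=0$.

It follows that $\mathbf A$ has nullity at most 2. If $B$ is bipartite, then $\mathbf U^*\mathbf A\mathbf U$ is real and annihilates the matrix $\mathbf R$ in (5). Thus $\mathrm{rank}(\mathbf R)\le2$, and $\mathbf R$ comes from a vector $V$ with the required properties.

Otherwise, $B$ is the parallel composition of a bipartite ladder and a path of the opposite parity. Take the Schur complement of $\mathbf A$ onto the terminals. Its off-diagonal entry is the sum of one contribution from each part. Conjugating each part by its own $\mathbf U$ shows that an even part contributes a real number and an odd part an imaginary number.

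The contribution of the path is, up to sign, the product of its edge entries divided by a positive determinant. It is nonzero, so the Schur complement is nonzero. Hence $\mathbf A$ has nullity at most 1, and $\mathrm{rank}(\mathbf W)\le 1$. ■

**Lemma 3.** *Let $B$ be an almost bipartite crossed ladder, and let $c(\mathbf W)$ be a real linear combination of the numbers $\mathrm{Im}\,W_{lm}$ over its edges. For every $\mathbf W\succeq0$ with positive diagonal, there is a vector $V$ with $|V_k|^2=W_{kk}$ for all $k$ and $c(VV^*)\le c(\mathbf W)$.*

*Proof:* We begin with a real statement. Consider a crossed ladder with terminals $s,t$, real edge weights $c_{lm}$ and nonzero vectors $w_k\in\mathbb R^d$, where $d\ge2$. We claim that there are $z_k\in\mathbb R^2$ with

$$|z_k|=|w_k|,\qquad \langle z_s,z_t\rangle=\langle w_s,w_t\rangle,\qquad \sum c_{lm}\langle z_l,z_m\rangle\le\sum c_{lm}\langle w_l,w_m\rangle. \tag{6}$$

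This is clear for an edge. For a parallel composition, align the two solutions by an isometry of the plane.

For an extension from $s$ to $s'$, give $z_{s'}$ the same component along $z_t$ as $w_{s'}$ has along $w_t$. Its orthogonal component is then determined up to sign. By the Cauchy–Schwarz inequality, one of the signs does not increase the term of the new edge.

For a crossing with new terminals $s',t'$, choose isometries $\mathbf E,\mathbf F:\mathbb R^2\to\mathbb R^d$ and plane vectors $z'_{s'},z'_{t'}$ such that $\mathbf Ez_x=w_x$ for $x\in\{s,t\}$ and $\mathbf Fz'_y=w_y$ for $y\in\{s',t'\}$. The four new terms form a linear function of the contraction $\mathbf E^T\mathbf F$. A contraction is a convex combination of orthogonal matrices, so some orthogonal $\mathbf O$ does at least as well. Setting $z_y=\mathbf Oz'_y$ proves (6).

Now let $H$ be a bipartite crossed ladder. Put $\rho=\mathrm{Re}$ if $H$ is even and $\rho=\mathrm{Im}$ if it is odd, and let $r=\sqrt{W_{ss}W_{tt}}$. Apply (6) to Gram vectors of $\mathbf R$, and take $V=\mathbf Uz$ or $V=\mathbf U\bar z$. This gives the following statement:

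(∗) For every $\zeta$ with $|\zeta|=r$ and $\rho(\zeta)=\rho(W_{st})$, the lemma holds on $H$ with the additional property $V_s\bar V_t=\zeta$.

It remains to treat $H$ in parallel with a path of the opposite parity. Let $\rho'$ be the other of $\mathrm{Re}$ and $\mathrm{Im}$. For $y\in[-r,r]$, let $g(y)$ be the least cost of the path over positive semidefinite matrices $\mathbf W'$ with the given diagonal and $\rho'(W'_{st})=y$.

The function $g$ is convex. All edge terms of the path are minimized simultaneously by voltages with angle differences $\pm\pi/2$, and these give $y=\pm r$. Thus $g$ has its minimum at an endpoint and is monotone.

The numbers $\zeta$ allowed in (∗) have $\rho'(\zeta)=\pm y_0$, where $y_0\ge|\rho'(W_{st})|$. One of them therefore satisfies $g(\rho'(\zeta))\le g(\rho'(W_{st}))$. With this $\zeta$, apply (∗) to $H$ and $\mathbf W$, and also to the path and a minimizer for $g(\rho'(\zeta))$. After a phase rotation, the two voltage vectors agree at both terminals. ■

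The next lemma turns a small quadratic form into an OPF instance. Let $H$ be a connected simple subdivision of a loopless multigraph $H_0$, in which edge $e$ becomes a path of length $\ell_e$. Consider a positive semidefinite form on the vertices of $H_0$,

$$q(v)=\sum_xd_x|v_x|^2+2\sum_{e=(x,y)}\varphi_e(vv^*),\qquad \varphi_e(vv^*)=\mathrm{Re}(\beta_e\bar v_xv_y), \tag{7}$$

where $0\ne\beta_e\in\mathbf i^{\ell_e}\mathbb R$. Extend $\varphi_e$ linearly to Hermitian matrices. Let $\mathbf X$ have positive diagonal and be a sum of matrices $vv^*$ with $q(v)=0$.

We say that a null vector $v$ of $q$ *matches* $\mathbf X$ if $|v_x|^2=X_{xx}$ for all $x$, and $\varphi_e(vv^*)=\varphi_e(\mathbf X)$ whenever $\ell_e\ge2$.

**Lemma 4.** *Assume that every subgraph of $H$ has a vertex of degree at most 2. Then there is an instance on $H$ with distinct prices, fixed voltage magnitudes and no other constraints, together with an optimal solution $\mathbf W^0$ of its relaxation, such that:*

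*a) Every rank-1 optimal solution yields a null vector $v$ that matches $\mathbf X$.*

*b) If $\ell_e=1$, the flows on $e$ in that solution and in $\mathbf W^0$ are $\kappa_e\varphi_e(vv^*)$ and $\kappa_e\varphi_e(\mathbf X)$, respectively, for a constant $\kappa_e\ne0$.*

*Proof:* Fix $e=(x,y)$, with path $x=p_0,\dots,p_\ell=y$, and let $\omega=-\bar\beta_e/|\beta_e|$. Then

$$2\varphi_e(vv^*)=|\beta_e|\left(|v_x-\bar\omega v_y|^2-|v_x|^2-|v_y|^2\right). \tag{8}$$

Since $\omega\in\mathbf i^\ell\mathbb R$, we can choose $\omega_0=1$ and $\omega_j=\pm\mathbf i\,\omega_{j-1}$ so that $\omega_\ell=\omega$. Choose $0=t_0<\dots<t_\ell=1$ and put $u_j=\bar\omega_jV_{p_j}$. We have

$$\sum_{j=1}^{\ell}\frac{|u_j-u_{j-1}|^2}{t_j-t_{j-1}}\ge|u_\ell-u_0|^2, \tag{9}$$

with equality exactly when $u_j=(1-t_j)u_0+t_ju_\ell$ for all $j$.

For every $e$, replace the first square in (8) by the left side of (9). This turns $q$ into a form $V^*\mathbf AV$, where $\mathbf A\succeq0$ fits $H$ and has imaginary off-diagonal entries. Its null vectors are those of $q$, extended by this interpolation. Extending the summands of $\mathbf X$ gives $\mathbf W^0\succeq0$ with $\mathbf A\mathbf W^0=0$ and

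$$W^0_{p_jp_j}=(1-t_j)^2X_{xx}-2t_j(1-t_j)\frac{\varphi_e(\mathbf X)}{|\beta_e|}+t_j^2X_{yy}. \tag{10}$$

The right side is a nonzero, nonnegative polynomial in $t_j$, so the $t_j$ can be chosen to make it positive. Fix the squared voltage magnitudes at the diagonal of $\mathbf W^0$.

Next, we find signs $\sigma_k=\pm1$ and distinct prices such that $\sigma_l\sigma_m\mathrm{Im}\,A_{lm}$ has the sign of $\alpha_l-\alpha_m$ on every edge. Remove a vertex $k$ of degree at most 2 and use induction. Each edge at $k$ requires $\alpha_k$ to lie above or below the price of a neighbor. Changing $\sigma_k$ reverses these requirements, and for one of the two signs they are compatible.

Conjugate $\mathbf A$ and $\mathbf W^0$ by $\mathrm{diag}(\sigma)$, and set $b_{lm}=2\,\mathrm{Im}\,A_{lm}/(\alpha_l-\alpha_m)>0$. On the feasible set, the cost (3) now equals $\mathrm{trace}(\mathbf A\mathbf W)$ up to a constant. The optimal solutions are therefore the feasible matrices with $\mathbf A\mathbf W=0$.

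A rank-1 optimal solution thus comes from a null vector $v$ of $q$. Comparing (10) for $\mathbf X$ and for $vv^*$ shows that $v$ matches $\mathbf X$. Part b) holds because $\beta_e$ is imaginary when $\ell_e=1$. ■

The degree assumption holds for necklaces and for subdivisions of $K_4$ other than $K_4$ itself. Indeed, a subgraph of minimum degree 3 cannot use subdividing vertices, and what remains lies in a cycle or in $K_4$ minus an edge.

**Lemma 5.** *The following statements hold.*

*a) If $G$ contains a forbidden necklace or a wild subdivision of $K_4$, it has an instance with distinct prices, fixed voltage magnitudes, no other constraints and a positive gap.*

*b) If $G$ contains a forbidden necklace or any subdivision of $K_4$, it has an instance with fixed voltage magnitudes, no injection bounds, at most one line limit, a positive gap and an optimal multiplier matrix that fits $G$.*

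*Proof:* In all instances below, real voltages are feasible for (2), and the feasible set is compact. The gap is thus positive whenever the relaxation has no rank-1 optimal solution. We first construct $q$ and $\mathbf X$ on each obstruction $H$.

*Case 1: (N2).* Let $H_0$ be the cycle with doubled edges, and let $q(v)=\sum|v_y-\mathbf i^{\ell_e}v_x|^2$, summed over the undoubled edges. Give the two edges of each bead opposite coefficients. This is allowed because their lengths have the same parity, and their terms cancel in (7).

The undoubled edges form $k$ paths, some possibly single vertices. Each supports a null vector with entries of modulus 1. Let $\mathbf X$ be the sum of the $k$ outer products. Then $\varphi_e(\mathbf X)=0$ on the beads, and every bead has a subdivided edge.

A matching vector would have $\bar v_xv_y\in\mathbf i^{\ell_e+1}\mathbb R$ across each bead and $\bar v_xv_y\in\mathbf i^{\ell_e}\mathbb R$ on the other edges. The product of these numbers around the cycle is 1, so $k+L$ would be even. Hence no vector matches $\mathbf X$.

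*Case 2: (N1).* If $m=2$, pairing the two even paths and the two odd paths gives (N2). For $m\ge3$, index the vertices modulo $m$ and let

$$q(v)=\sum_j|v_{j+1}-\omega_jv_j|^2-\Big(2-2\cos\frac\pi m\Big)\sum_j|v_j|^2. \tag{11}$$

Take $\omega_j=\mathbf i^{\ell_e}$ on the undoubled edges. On the two beads, take odd powers of $e^{\mathbf i\pi/4}$ such that $\prod_j\omega_j=-1$. The coefficient $-\bar\omega_j$ of a bead has nonzero real and imaginary parts, which we assign to its even and odd path, respectively.

The first sum in (11) has eigenvalues $2-2\cos((2a+1)\pi/m)$ for $a=0,\dots,m-1$. Hence $q$ is positive semidefinite, and its null space is spanned by the two vectors with $v_0^\pm=1$ and $v^\pm_{j+1}=\omega_je^{\pm\mathbf i\pi/m}v_j^\pm$. Let $\mathbf X$ be the average of their outer products.

Since $v_j^+/v_j^-=e^{2\pi\mathbf ij/m}$ and $m\ge3$, a null vector with entries of constant modulus is a multiple of $v^+$ or $v^-$. On the even path of a bead, which is subdivided, $\varphi_e$ is proportional to $\mathrm{Re}(\omega_je^{\pm\mathbf i\pi/m})$. These two values differ, so neither equals their average. No vector matches $\mathbf X$.

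For a subdivision of $K_4$, the number of odd triangles is 0, 2 or 4. Multiplying a coordinate by $\mathbf i$ exchanges real and imaginary coefficients on its three edges. It therefore suffices to give coefficients with the correct parity on each triangle. In Cases 3–5, $H\neq K_4$.

*Case 3: Four odd triangles.* Let $\mathbf S$ be the skew-symmetric conference matrix with

$$S_{12}=S_{23}=S_{31}=S_{14}=S_{24}=S_{34}=1,$$

so that $\mathbf S^2=-3\mathbf I$. Let $q(v)=v^*(\sqrt3\,\mathbf I+\mathbf i\mathbf S)v$ and $\mathbf X=\sqrt3\,\mathbf I-\mathbf i\mathbf S$. Both matrices are positive semidefinite of rank 2, and their product is zero.

Write $X_{kl}=f_k^*f_l$ with $f_k\in\mathbb C^2$. The four matrices $f_kf_k^*$ have the Gram matrix $(|X_{kl}|^2)$, with diagonal entries 3 and off-diagonal entries 1. This is nonsingular, so they form a basis of the $2\times2$ Hermitian matrices. Consequently:

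(∗∗) A Hermitian matrix whose range lies in the null space of $q$ is determined by its diagonal.

In particular, no vector matches $\mathbf X$.

*Case 4: No odd triangle.* If no two adjacent edges are subdivided, then $H$ is tame. We may therefore choose labels so that $12$ is subdivided, and $13$ is subdivided exactly when $H$ is wild. Let $q(v)=|v_1+v_2+v_3+v_4|^2$ and $p=e^{2\pi\mathbf i/3}$. Let $\mathbf X$ combine the outer products of

$$(1,p,-1,-p)\quad\text{and}\quad(1,p,-p,-1)$$

with weights $1/3$ and $2/3$. Then $\varphi_{12}(\mathbf X)=-1/2$ and $\varphi_{13}(\mathbf X)=0$.

Four numbers of modulus 1 with zero sum form two antipodal pairs. A matching vector has $v_2\ne-v_1$, so its value of $\varphi_{13}$ is $-1$ or $1/2$.

*Case 5: Two odd triangles.* Label them $134$ and $234$. If none of $13,14,23,24$ is subdivided, then $H$ is tame. We may again assume that $13$ is subdivided exactly when $H$ is wild. Let $q$ be the form with matrix

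$$\begin{bmatrix}4/3&1&1\\1&2&\mathbf i\\1&-\mathbf i&2\end{bmatrix}$$

in the variables $(v_1+v_2,v_3,v_4)$. Its lower $2\times2$ block is positive definite, and it annihilates $(3,-2+\mathbf i,-2-\mathbf i)$. So it is positive semidefinite with nullity 1. Let $\mathbf X$ combine the outer products of

$$v^\pm=\left(\tfrac32\pm4\mathbf i,\ \tfrac32\mp4\mathbf i,\ -2+\mathbf i,\ -2-\mathbf i\right)$$

with weights $7/8$ and $1/8$. A null vector with these moduli equals $v^+$ or $v^-$ up to a phase. Its value of $\varphi_{13}$ is then $1$ or $-7$, whereas $\varphi_{13}(\mathbf X)=0$.

*Proof of a).* In Cases 1–3, and in the wild subcases of Cases 4 and 5, no vector matches $\mathbf X$. Lemma 4 gives an instance on $H$ with a positive gap.

Extend it to $G$ by giving the new buses unit voltage magnitudes and new distinct prices, and the new lines susceptance $\delta$. At $\delta=0$, both optimal values equal those on $H$. The feasible sets do not depend on $\delta$, and the cost changes uniformly by $O(\delta)$. The gap therefore persists for small $\delta>0$.

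*Proof of b).* In the instances of a), a diagonal matrix is strictly feasible, so an optimal multiplier matrix exists. It fits $G$ by (4), since the prices are distinct.

Suppose next that $G$ contains a tame subdivision $H$. In Cases 4 and 5, $\mathbf W^0$ has $P_{13}=0$, while every rank-1 optimal solution has $|P_{13}|\ge|\kappa_{13}|/2$. Impose the limit $P_{13}^{max}=|\kappa_{13}|/4$. The SDP value is unchanged, and the gap is now positive. Extend the instance to $G$ as above, and extend $\mathbf W^0$ by an identity block.

A diagonal matrix is still strictly feasible, so optimal multipliers exist. Evaluating the Lagrangian at $\mathbf W^0$ gives

$$|\xi_{13}|\,P_{13}^{max}\le \mathrm{cost}(\mathbf W^0)-\text{SDP value}=O(\delta).$$

For small $\delta$, we have $|\xi_{13}|<|\alpha_1-\alpha_3|$, so the multiplier matrix fits $G$.

In the remaining case, $G$ contains $K_4$ but no other subdivision of it. This $K_4$ is a block, since an ear would give another subdivision. On it, take $\alpha=(4,3,2,1)$ and $b_{lm}=1/|l-m|$. The matrix $\mathbf A=\frac12(\sqrt3\,\mathbf I+\mathbf i\mathbf S)$ has the form (4) with $\pi=\alpha$, $\xi_{13}=-4$ and no multiplier on the other lines.

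The matrix $\mathbf X$ of Case 3 has a nonsingular principal submatrix on $\{1,3\}$. Hence $\mathbf A$ has a null vector $v$ with $v_1=1$ and $v_3=\mathbf i$. The matrix $\mathbf Y=vv^*+\mathbf X/2$ has rank 2 and flow $P_{13}=-1/4$. Fix the squared magnitudes at its diagonal and set $P_{13}^{max}=1/4$.

Up to a constant, the cost equals $\mathrm{trace}(\mathbf A\mathbf W)+4P_{13}$, which is at least $-1$, with equality at $\mathbf Y$. So $\mathbf A$ is an optimal multiplier matrix. By (∗∗), $\mathbf Y$ is the only optimal solution, and the gap is positive.

Give the remaining buses distinct new prices and unit magnitudes, and the remaining lines unit susceptances and no limits. Both problems separate over the blocks, because solutions can be glued at cut vertices. The gap stays positive, and the sum of the multiplier matrices of the blocks is optimal and fits $G$. ■

**Theorem 1.** *Consider the lossless OPF problem (2), which has no reactive power constraints, on a connected graph $G$. The following statements are equivalent:*

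*a) $G$ is fit-exact.*

*b) Every block of $G$ is an almost bipartite ladder.*

*c) $G$ contains no forbidden necklace and no subdivision of $K_4$.*

*If they hold and an optimal multiplier matrix fits $G$, then the voltage magnitudes and line flows of every optimal SDP solution are realized by a voltage vector. If they fail, there is a counterexample with fixed voltage magnitudes, no injection bounds and at most one line limit.*

*Proof:* Lemma 5b) shows that a) implies c), and it provides the counterexample. Lemma 1 shows that c) implies b).

Assume b). Let $\mathbf A$ be an optimal multiplier matrix that fits $G$, and let $\mathbf W$ be optimal. For a block $B$, minimize $x^*\mathbf Ax$ over the coordinates outside $B$, and let $\mathbf A_B\succeq0$ be the matrix of the resulting form.

Each component of $G-B$ has exactly one neighbor in $B$. Thus $\mathbf A_B$ differs from the corresponding principal submatrix of $\mathbf A$ only on the diagonal. Null vectors of $\mathbf A$ restrict to null vectors of $\mathbf A_B$, so $\mathbf A_B$ annihilates the principal submatrix of $\mathbf W$ on $B$.

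Lemma 2 now gives voltages on each block with the magnitudes and flows of $\mathbf W$. Rotate their phases, block by block, so that they agree at the cut vertices. The resulting vector is feasible for (2) and attains the SDP value. ■

Every cycle is an edge in parallel with a path, so Theorem 1 extends [1, Theorem 6] to even cycles and to all weakly-cyclic networks. It also covers a cycle with a chord, the graphs $K_{2,n}$ and the $2\times n$ grids. The mechanism depends on the block. In a nonbipartite block, the multiplier matrix has nullity 1, as in [1]. In a bipartite block, its nullity can be 2, and a rank-1 solution is recovered through (5).

Fitting remains a hypothesis on the dual solution. Without line limits, it says that the nodal prices $\pi_k$ differ across every line. The next theorem does not need it.

**Theorem 2.** *Consider the lossless OPF problem (2) on a connected graph $G$, with the voltage bounds (2b) as the only constraints. The following statements are equivalent:*

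*a) $G$ is hull-exact, that is, the relaxation is exact for all susceptances, prices and voltage bounds.*

*b) Every block of $G$ is $K_4$, $K_{3,3}$ or an almost bipartite crossed ladder.*

*c) $G$ contains no forbidden necklace and no wild subdivision of $K_4$.*

*Proof:* Lemma 5a) shows that a) implies c), and Lemma 1 shows that c) implies b).

Assume b), and fix the voltage magnitudes at those of an optimal $\mathbf W$. The cost (3) is a sum over blocks, and voltages on different blocks can be glued by phase rotations. It is therefore enough to prove exactness on each block with fixed magnitudes. Lemma 3 does this for almost bipartite crossed ladders.

For $K_{3,3}$, we use the result of [11, Section 4.4] that every linear function of the edge entries of $K_{3,3}$ is minimized over real correlation matrices at a matrix of rank at most 2. After scaling by the magnitudes, (5) turns this minimizer into a voltage vector whose cost is at most that of $\mathbf W$.

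For $K_4$, both optimal values are continuous in the prices, so we may assume $\alpha_1>\alpha_2>\alpha_3>\alpha_4$. An optimal multiplier matrix exists by strict feasibility. By (4), it has $A_{lm}=\mathbf ia_{lm}$ with $a_{lm}>0$ for $l<m$. Its diagonal is then positive, and

$$\mathrm{Re}\det\begin{bmatrix}A_{22}&A_{23}&A_{24}\\A_{32}&A_{33}&A_{34}\\A_{12}&A_{13}&A_{14}\end{bmatrix}=A_{22}a_{13}a_{34}+A_{33}a_{12}a_{24}>0. \tag{12}$$

Hence $\mathrm{rank}(\mathbf A)\ge3$, and every optimal solution has rank 1. ■

Theorem 2 shows that every network with at most four buses is hull-exact. The bound is sharp. The five-bus fan, formed by joining one bus to all buses of a four-bus path, is a necklace of type (N1).

The theorem also shows how sensitive exactness is to parity. If one line of $K_4$ is replaced by a path of length $\ell$, the network is hull-exact if and only if $\ell=1$ or $\ell$ is even. Inserting one bus in that line preserves exactness, inserting a second destroys it, and inserting a third restores it.

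## V. Conclusions

We classified the topologies on which the SDP relaxation of lossless OPF, with a linear cost of active powers and no reactive constraints, has each of two guarantees. A fitting multiplier matrix implies exactness precisely when every block is an almost bipartite ladder. With voltage constraints alone, the relaxation describes the convex hull of the injection region for all data precisely when every block is $K_4$, $K_{3,3}$ or an almost bipartite crossed ladder. Every other topology has an instance with a positive gap that violates the respective guarantee. Line losses and reactive limits add real parts to the off-diagonal multipliers, and they are not covered by these results.
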